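# Rolling-Window Portfolio Selection with Least Turnover

Claude

*Autonomous unpublished manuscript*

Minimum-variance portfolios are usually re-estimated on a rolling window of $T$ returns, and robust estimators have been proposed to reduce the trading that this causes. We ask how far that trading can be reduced. We assume independent returns from a normal variance mixture with a mild moment condition. Turnover is the expected $\ell_1$ change in the target weights, in units in which the traditional portfolio has turnover asymptotic to $1/T$ under normality. Our main result covers all policies that are equivariant under repackaging of the assets, however nonlinear. As $T$ and then the number of assets grow, their least turnover is $\sqrt{24/\pi}\,T^{-3/2}$. We find the whole frontier between turnover and out-of-sample variance in this limit, and we attain it with tapered time weights. For a fixed number of assets, no consistent policy improves on the order $T^{-3/2}$ in the worst case, and none that ignores the order of the returns improves on $1/(T\log T)$. Finally, if returns have finite variance, unconstrained M- and S-portfolios with regular downweighting losses asymptotically retain at least a fraction $\pi/4$ of the traditional turnover. This fraction is sharp.

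*Key words:* Portfolio choice, turnover, rolling windows, robust statistics, information inequalities.

## 1. Introduction

An investor who wants the minimum-variance portfolio of Markowitz (1952) must estimate it, and typically does so every period from the latest $T$ returns. The estimate moves even when the market does not. Every such move calls for trades that are caused by sampling noise alone.

DeMiguel and Nogales (2009) address this problem by minimizing a robust M- or S-estimator of risk. They analyze the resulting weights through influence functions and compare turnovers in rolling-window experiments. Their work raises a question that the analysis of particular estimators cannot answer: what is the least turnover of *any* policy that uses the same window?

We answer this question in three parts, for independent returns from a normal variance mixture. The model includes the normal and Student distributions and Tukey's contaminated normal. We count only changes in the target weights, and we scale turnover so that the traditional portfolio has turnover asymptotic to $1/T$ under normality.

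The first part identifies the right order for a fixed number $N$ of assets. Every consistent policy has worst-case turnover at least $(2/\sqrt\pi-o(1))T^{-3/2}$. If the policy depends only on the empirical distribution of the window, as the M- and S-portfolios do, the bound rises to $(2-o(1))/(T\log T)$.

The second part, our main result, gives the exact constant for many assets. Every equivariant policy has turnover at least
$$\Big(1-C\sqrt{\log N/N}\Big)\sqrt{24/\pi}\;T^{-3/2},$$
for all $T>N$. There is a corresponding bound for each level of out-of-sample variance. A sample covariance matrix with tapered time weights attains these bounds for normal returns as $N\to\infty$ and $N/T\to0$. A tapered robust estimator attains them throughout the model as $T\to\infty$ and then $N\to\infty$.

The third part measures what robustness alone can achieve. Suppose that returns have finite variance, $N$ is fixed and $T\to\infty$. Then an unconstrained M- or S-portfolio with a regular downweighting loss, such as Huber's or Tukey's, saves at most $1-\pi/4\approx21.5\%$ of the traditional turnover. This figure is sharp over the class of losses and distributions.

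Smooth time weights are an old idea. Linear averages with the smoothest output go back at least to Henderson (1916), and the parabolic kernel is among the smooth optimum kernels of Müller (1984). Kravitz and Steinerberger (2020) study linear averages of worst-case inputs. In finance, Foster and Nelson (1996) choose window weights for accuracy, and Gârleanu and Pedersen (2013) derive gradual trading from quadratic costs. Johansson et al. (2023) smooth covariance forecasts to lower turnover, Härdle et al. (2022) stabilize weights by robust estimation, and Sepp and Lucic (2026) compute the turnover of linear trend filters. We claim no novelty for tapering itself. Our contribution is the proof that nonlinear policies cannot improve on it, in the senses just described.

The closest lower bounds that we know of are those of Chakraborty et al. (2026) and Iverson et al. (2026). The former bound the accuracy of estimators that are stable on every dataset. The latter bound sensitivity to adversarial changes of a random sample. Both concern replacing observations, whereas rolling a window shifts every observation by one position. Our results show that this distinction changes the answer by a factor of nearly $\sqrt T$. Our proofs use the score identity behind the information inequalities of Barankin (1949), and averaging over a prior as in the van Trees inequality (Gill and Levit 1995).

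Section 2 sets up the problem and Section 3 defines the tapered portfolios. Section 4 gives the lower bounds and the frontier. Section 5 treats the M- and S-portfolios, and Section 6 lists what remains open. Appendix A contains the proofs.

## 2. On the turnover of rolling-window portfolios

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e$ for the vector of ones, and $d=N-1\ge1$.

### 2.1. The return model

Returns are
$$r_t=\mu+\tau_t\Sigma^{1/2}\varepsilon_t,\qquad t\in\mathbb Z,$$
where $\Sigma$ is positive definite, $\varepsilon_t\sim\mathcal N(0,I_N)$, the $\tau_t>0$ are identically distributed, and all these variables are independent. We assume throughout that
$$E[\tau_t^{\alpha}+\tau_t^{-\alpha}]<\infty\quad\text{for some }\alpha\in(0,1].\tag{1}$$
Theorems 1 and 2 do not use (1).

The target is $w^*=\Sigma^{-1}e/(e^\top\Sigma^{-1}e)$, which is the minimum-variance portfolio whenever variances exist. Put $\sigma^2=w^{*\top}\Sigma w^*$, and choose an $N\times d$ matrix $B$ with $e^\top B=0$ and $B^\top\Sigma B=\sigma^2I_d$. Every portfolio has a unique representation $w=w^*-B\theta$, and
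$$w^\top\Sigma w=\sigma^2(1+|\theta|^2).$$
Define
$$y_t=w^{*\top}(r_t-\mu)/\sigma=\tau_tz_t,\qquad x_t=B^\top(r_t-\mu)/\sigma=\tau_tg_t .$$
Then $(z_t,g_t)\sim\mathcal N(0,I_{1+d})$, and $w^\top(r_t-\mu)=\sigma(y_t-\theta^\top x_t)$.

### 2.2. Policies, turnover and loss

A *policy* is a measurable map $W$ that selects
$$w_t=W(r_{t-T+1},\dots,r_t)=w^*-B\theta_t .$$
Let $B_j$ be the $j$th row of $B$, and put $\Lambda=\sum_j|B_j|$. This number depends only on $\Sigma$, because $BB^\top=\sigma^2\Sigma^{-1}-w^*w^{*\top}$. The *turnover* and the *loss* of a policy are
$$\mathrm{TO}=\frac{E\|w_{T+1}-w_T\|_1}{\Lambda},\qquad \mathcal L=\frac Td\,E|\theta_T|^2 .$$
When variances exist, the expected out-of-sample variance is $1+\mathcal Ld/T$ times the minimum. Under normality, the traditional portfolio based on the sample covariance matrix has $\mathcal L=T/(T-N-1)$ for $T>N+1$.

Our turnover omits the trades that offset price movements. It measures what DeMiguel and Nogales call weight stability. With $\Delta\theta=\theta_{T+1}-\theta_T$,
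$$\mathrm{TO}=\sum_{j=1}^N\frac{|B_j|}{\Lambda}\,E|\nu_j^\top\Delta\theta|,\qquad \nu_j=B_j^\top/|B_j|.\tag{2}$$

A policy is *symmetric* if it is unchanged by permutations of the window. It is *equivariant* if, for every vector $b$ and every invertible $Q$ with $Qe=e$,
$$W(Qr_1+b,\dots,Qr_T+b)=Q^{-\top}W(r_1,\dots,r_T)\quad\text{almost everywhere}.$$
In words, the underlying holdings do not change when the assets are repackaged into funds or their means are shifted. The unconstrained traditional, M- and S-portfolios are equivariant when uniquely defined. So are the minimum-variance portfolios computed from any affine equivariant scatter estimator.

Equivariance has two consequences. Replacing each $z_t$ by $z_t+b^\top g_t$ adds $b$ to $\theta_t$, and rotating each $g_t$ rotates $\theta_t$. Both changes are admissible because $e$ points along the $y$ axis in the coordinates $(y,x)$. In particular, $\Delta\theta$ is spherically symmetric, so that
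$$\mathrm{TO}=E|\Delta\theta^{(1)}|=\frac{\sqrt{2/\pi}}{E|g_t|}\,E|\Delta\theta|\ \ge\ \sqrt{\frac2{\pi d}}\,E|\Delta\theta|,\tag{3}$$
where the superscript denotes the first coordinate.

### 2.3. A simple example

Consider a rolling average of independent variables $\phi_t$ with a common law and unit variance. With equal weights, the average changes by $(\phi_{T+1}-\phi_1)/T$. With weights following the parabola $6s(1-s)$, the change is a sum of $T+1$ terms of order $T^{-2}$. Its standard deviation is then about $\sqrt{12}\,T^{-3/2}$.

The example suggests the answer but does not give a lower bound. Turnover is a first absolute moment, and a nonlinear policy could keep it small by making rare, large trades. Variance bounds do not exclude this possibility.

## 3. Tapered portfolio estimation

### 3.1. The time weights

On $[0,1]$ let $K_0(s)=6s(1-s)$, and for $\lambda>0$ let
$$K_\lambda(s)\propto\cosh(\lambda/2)-\cosh\big(\lambda(s-\tfrac12)\big),\qquad\int_0^1K_\lambda=1.$$
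Put $u_\lambda=\int(K_\lambda')^2$ and $v_\lambda=\int K_\lambda^2$. The function $-K_\lambda''+\lambda^2K_\lambda$ is constant. Multiplying it by $K_\lambda$ and integrating gives
$$-K_\lambda''+\lambda^2K_\lambda=u_\lambda+\lambda^2v_\lambda.\tag{4}$$

Thus $K_\lambda$ is the unique minimizer of $\int(K')^2+\lambda^2\int K^2$ among kernels with integral one that vanish at both ends. Comparing these minimizers shows that $v_\lambda$ is strictly decreasing. It falls continuously from $v_0=6/5$ to $1$, while $u_\lambda$ rises from $u_0=12$.

We give date $t$ of the window the weight $a_t\propto K_\lambda(t/(T+1))$, normalized so that $\sum_{t=1}^Ta_t=1$.

### 3.2. The portfolios

The *tapered minimum-variance portfolio* solves
$$\min_{w,m}\ \sum_{t=1}^Ta_t(w^\top r_t-m)^2\quad\text{subject to }e^\top w=1 .$$

For heavy tails, let $\tilde r_t=(1,r_t)$ and solve
$$\min_{\Omega\succ0}\ \sum_{t=1}^Ta_t\log(\tilde r_t^\top\Omega\,\tilde r_t)\quad\text{subject to }\det\Omega=1.\tag{5}$$
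The *tapered robust portfolio* is $w=\Omega_{rr}e/(e^\top\Omega_{rr}e)$, where $\Omega_{rr}$ is the lower $N\times N$ block of the solution. Problem (5) is a weighted form of the estimator of Tyler (1987), applied to augmented data as in Kent and Tyler (1991). It requires no knowledge of $\mu$ or of the law of $\tau_t$.

Both portfolios are equivariant.

## 4. Analysis of the least turnover

### 4.1. Bounds for all consistent policies

A constant policy has no turnover, so a lower bound must require the policy to learn. The first theorem requires only consistency.

**Theorem 1.** *Fix $N$, $\mu$, the law of $\tau_t$, and a nonempty open set $\mathcal U$ of positive definite matrices. Consider policies, one for each $T$, such that $w_T\to w^*$ in probability for every $\Sigma\in\mathcal U$. Then*
$$\liminf_{T\to\infty}\ T^{3/2}\sup_{\Sigma\in\mathcal U}\mathrm{TO}\ \ge\ \frac2{\sqrt\pi}.$$
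*If the policies are symmetric, then*
$$\liminf_{T\to\infty}\ T\log T\,\sup_{\Sigma\in\mathcal U}\mathrm{TO}\ \ge\ 2 .$$

**Remark 1.** The theorem allows shrinkage and data-dependent tuning, provided consistency is preserved. It also allows shortselling constraints, if $w^*$ is positive on $\mathcal U$. None of these devices can bring a symmetric policy near the order $T^{-3/2}$.

### 4.2. The frontier for equivariant policies

The next theorem is our main result. It holds in finite samples and at every $\Sigma$.

**Theorem 2.** *For each $\lambda\ge0$ there is a constant $C_\lambda$ with the following property. For all $T>N\ge2$, every equivariant policy with $\mathcal L\le v_\lambda$ satisfies*
$$\mathrm{TO}\ \ge\ \Big(1-C_\lambda\sqrt{\frac{\log N}N}\Big)\sqrt{\frac{2u_\lambda}\pi}\;T^{-3/2}.$$
*For $\lambda=0$ the bound holds without any restriction on $\mathcal L$.*

Two propositions supply matching upper bounds.

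**Proposition 1.** *For each $\lambda\ge0$ there is a constant $C_\lambda$ such that, for normal returns and $T\ge C_\lambda N$, the tapered minimum-variance portfolio satisfies*
$$\mathcal L\le\big(1+C_\lambda\sqrt{N/T}\big)v_\lambda,\qquad \mathrm{TO}\le\big(1+C_\lambda\sqrt{N/T}\big)\sqrt{2u_\lambda/\pi}\;T^{-3/2}.$$

**Proposition 2.** *Fix $N$, $\lambda$ and a law of $\tau_t$ satisfying (1). For large $T$, problem (5) almost surely has a unique solution. There is a number $V\le(N+1)(N+2)/N^2$ such that, as $T\to\infty$, the tapered robust portfolio satisfies*
$$\mathcal L\to Vv_\lambda,\qquad T^{3/2}\,\mathrm{TO}\to\sqrt{2Vu_\lambda/\pi}.$$

For $1<\kappa\le\infty$, let $\Gamma_{N,T}(\kappa)$ be the infimum of $T^{3/2}\,\mathrm{TO}$ over equivariant policies with $\mathcal L\le\kappa$. Define
$$\gamma(\kappa)=\sqrt{2u_\lambda/\pi},\qquad\text{where }v_\lambda=\min(\kappa,6/5).$$

**Corollary 1.** *For every law of $\tau_t$ satisfying (1) and every $1<\kappa\le\infty$,*
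$$\lim_{N\to\infty}\liminf_{T\to\infty}\Gamma_{N,T}(\kappa)=\lim_{N\to\infty}\limsup_{T\to\infty}\Gamma_{N,T}(\kappa)=\gamma(\kappa).$$
*For normal returns, $\Gamma_{N,T}(\kappa)\to\gamma(\kappa)$ whenever $N\to\infty$ and $N/T\to0$.*

The lower bound in the corollary is Theorem 2. For the upper bound, apply the propositions with $\lambda'>\lambda$. The loss constraint is eventually met because $v_{\lambda'}<\kappa$. Then let $\lambda'\downarrow\lambda$.

**Remark 2.** The frontier is flat beyond $\kappa=6/5$, so further sacrifices of accuracy buy no stability. The table evaluates the limiting formulas. Its last column compares them with the traditional turnover $1/T$ at the window length used by DeMiguel and Nogales.

| $\lambda$ | Loss $v_\lambda$ | $\gamma$ | $\gamma/\sqrt{120}$ |
|---|---|---|---|
| 0 | 1.200 | 2.76 | 0.25 |
| 10 | 1.094 | 3.15 | 0.29 |
| 20 | 1.049 | 3.96 | 0.36 |

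**Remark 3.** Theorem 2 remains valid if $W$ also depends on the current value of a stationary process independent of the returns, and is equivariant for each value. One conditions on that process in Step 1 of the proof, and the other steps are unchanged. A calendar with a random starting date is such a process. The bound therefore covers infrequent rebalancing, provided no return older than $T$ periods affects the target weights.

**Remark 4.** Theorem 2 is informative only for large $N$. For normal returns and every fixed $N$, Theorem 1 and Proposition 1 show that parabolic weights are asymptotically within a factor $\sqrt6$ of the least worst-case turnover of any consistent policy.

## 5. Evaluation of the M- and S-portfolios

The M-portfolio minimizes $\sum_t\rho(w^\top r_t-m)$ for a convex loss $\rho$. The S-portfolio minimizes $s>0$ subject to
$$\frac1T\sum_t\rho\Big(\frac{w^\top r_t-m}s\Big)=\rho_0,$$
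where $\rho$ is constant outside a bounded interval and $0<\rho_0<\sup\rho$. In both problems the only constraint on $w$ is $e^\top w=1$.

Call $\rho$ a *regular downweighting loss* if it is even and nonconstant, $\rho(0)=0$, and its derivative $\psi$ satisfies two conditions:

1. $\psi$ is Lipschitz and piecewise continuously differentiable.
2. $\psi(y)/y$ is nonnegative and nonincreasing on $(0,\infty)$.

The square, Huber and Tukey biweight losses all qualify.

**Theorem 3.** *Fix $N$, and assume (1) and $E\tau_t^2<\infty$. As $T\to\infty$:*

1. *For the traditional portfolio, $T\cdot\mathrm{TO}$ has a limit in $[1,4/\pi]$. The limit is $1$ for normal returns.*
2. *For every M- or S-portfolio with a fixed regular downweighting loss, $\liminf T\cdot\mathrm{TO}\ge1$.*

*Hence the ratio of the second turnover to the first has lower limit at least $\pi/4$. Over contaminated normal distributions and such M-portfolios, the infimum of the limiting ratio is $\pi/4$.*

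**Remark 5.** For normal data, DeMiguel and Nogales report turnovers of 0.046, 0.057 and 0.052 for the unconstrained traditional, M- and S-portfolios, including trades that offset price movements. The robust portfolios save nothing there, as the theorem suggests. They do report larger savings when 5% of the data sit at a single off-center point. That distribution is outside our model, and under it the robust and traditional policies estimate different portfolios.

**Remark 6.** Downweighting is what forces the bound. Take normal returns with $\sigma=1$, and let $[y]_a$ denote $y$ clipped to $[-a,a]$. For
$$\psi(y)=\epsilon y+(1-\epsilon)(y-[y]_a),$$
Steps 1–3 of the proof still apply. Formula (11) then shows that $\lim T\cdot\mathrm{TO}\le2/a$ for small $\epsilon$. Thus an M-portfolio can make the constant arbitrarily small by *emphasizing* extreme returns.

## 6. Conclusion

For normal variance mixtures, the order of turnover is determined by how a policy treats the dates in its window. Under finite variance, regular downweighting of extreme portfolio returns changes the asymptotic turnover by at best a factor $\pi/4$. Tapering changes its order from $T^{-1}$ to $T^{-3/2}$. With many assets and much longer windows, the kernels $K_\lambda$ trace the exact frontier among equivariant policies.

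We have not determined the exact constant for fixed $N$ or for policies that are not equivariant. Nor have we shown that symmetric policies can attain the order $1/(T\log T)$.

## Appendix A: Proofs

Put $S_t=z_tg_t$, so that $ES_t=0$ and $ES_tS_t^\top=I_d$.

Let $E_b$ denote expectation when the returns are generated with $z_t+b^\top g_t$ in place of $z_t$. This replaces $\Sigma$ by $\Sigma_b=Q_b\Sigma Q_b^\top$, where $Q_b=I+eb^\top B^\top$. The target becomes $w^*-Bb$, while $\sigma$, $B$ and $\Lambda$ are unchanged. We keep the coordinates $\theta$ defined at $b=0$.

Given the $\tau_t$ and $g_t$, this is a normal shift model. Hence, for every bounded measurable function $F$ of $r_1,\dots,r_T$, the map $b\mapsto E_bF$ is continuously differentiable, and
$$\nabla_bE_bF=E_b\Big[F\sum_{t=1}^TS_t\Big].\tag{6}$$

### A.1. Proof of Theorem 1

Fix $\Sigma\in\mathcal U$. Choose a smooth probability density $p$ with compact support in $\{b:|b|<1,\ \Sigma_b\in\mathcal U\}$. Fix a unit vector $\nu$, and let $F_t=[\nu^\top\theta_t]_1$ and $\Delta F=F_{T+1}-F_T$. Clipping is a contraction, so by (2) it suffices to prove both bounds for
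$$D=\int E_b|\Delta F|\,p(b)\,db .$$
By consistency, $F_T\to\nu^\top b$ in probability for each $b$ in the support of $p$.

*General policies.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put $I=\varphi\circ\Phi^{-1}$. The function $I$ is concave. For a standard normal $Z$ and any event $A$, we have $E[Z1_A]\le I(P(A))$.

Given the $g_t$, the variable $\sum_t\nu^\top S_t$ is centered normal with variance $Y\sim\chi^2_T$. Also, $E|\sqrt Y-\sqrt T|\le\sqrt2$ and $\max I<1/2$. Put $q_a(b)=P_b(F_T>a)$. Then (6) and Jensen's inequality give
$$\partial_\nu q_a\le\sqrt T\,I(q_a)+1 .$$

Define $J$ on $[0,1]$ by $J(0)=0$ and $J'(q)=\sqrt\pi\,q(1-q)/I(q)$. The derivative extends continuously and vanishes at both ends. Moreover $J(1)=\sqrt\pi\int\Phi(1-\Phi)=1$. Let
$$H(b)=\int_{-1}^1J(q_a(b))\,da .$$
Consistency gives $H(b)\to1+\nu^\top b$ boundedly, so
$$\int p\,\partial_\nu H=-\int H\,\partial_\nu p\to1.$$

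Since $F_T$ and $F_{2T}$ are independent with the same law,
$$2\int_{-1}^1q_a(1-q_a)\,da=E_b|F_{2T}-F_T|\le T\,E_b|\Delta F| .$$
Therefore
$$\partial_\nu H\le\frac{\sqrt\pi}2\,T^{3/2}E_b|\Delta F|+\int_{-1}^1J'(q_a)\,da .$$
The last integral tends to zero boundedly. Integrating against $p$ gives $\liminf T^{3/2}D\ge2/\sqrt\pi$.

*Symmetric policies.* Let $m(b)=E_bF_T$. As above, $\int p\,\partial_\nu m\to1$. Put $Z=\nu^\top(S_{T+1}-S_1)$. Symmetry, independence and (6) give
$$E_b[Z\,\Delta F]=\frac2T\,\partial_\nu m .$$
The characteristic function of $Z$ is $1/(1+t^2)$, so $|Z|$ is standard exponential. Since $|\Delta F|\le2$, for every $M>0$,
$$E_b[Z\,\Delta F]\le M\,E_b|\Delta F|+2\exp(-M).$$
Take $M=\log(T\log T)$ and integrate against $p$. This gives $D\ge(2-o(1))/(T\log T)$. ∎

### A.2. Proof of Theorem 2

We test the trade against a bounded random vector, and use stationarity to move the time difference from the policy onto that vector.

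Drop the subscript $\lambda$, and let $C$ denote constants that depend only on $\lambda$. By enlarging $C_\lambda$, we may assume that $d$ is large. By (3), it suffices to show that
$$E|\Delta\theta|\ge\big(1-C\sqrt{\log d/d}\big)\sqrt{ud}\;T^{-3/2}.\tag{7}$$
We may therefore also assume that $E|\Delta\theta|\le\sqrt{ud}\,T^{-3/2}$.

*Step 1: truncating the policy.* The vectors $\theta_T$ and $\theta_{2T}$ are independent and symmetrically distributed. Hence
$$E|\theta_T|\le\tfrac12E|\theta_T-\theta_{2T}|+\tfrac12E|\theta_T+\theta_{2T}|=E|\theta_{2T}-\theta_T|\le\sqrt{ud/T}.$$
Let $\Pi_R$ be the projection onto the centered ball of radius $R$. Put $R=d\sqrt{d/T}$ and $f_t=\Pi_R(\theta_t)$. Markov's inequality gives $P(|\theta_T|\ge R)\le C/d$.

By equivariance, $E_bf_T=E\,\Pi_R(\theta_T+b)$. The difference quotient of the $i$th coordinate of $\Pi_R$ in direction $i$ is nonnegative, and it tends to one inside the ball. Apply (6) and Fatou's lemma, and sum over $i$, to obtain
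$$E\Big\langle f_T,\sum_{t=1}^TS_t\Big\rangle\ge d\,P(|\theta_T|<R)\ge d-C.\tag{8}$$

*Step 2: the test vector.* Let $k=-K'$ on $[0,1]$. Extend $k$ continuously to the real line so that it is linear on $[-1/d,0]$ and $[1,1+1/d]$ and zero beyond these intervals. Put $k_t=k(t/T)$ and
$$G=\sum_{t\in\mathbb Z}k_{t-1}S_t,\qquad \tilde G=\sum_{t\in\mathbb Z}k_tS_t .$$
The supremum and total variation of $k$ are at most $C$, and $T>d$. Hence
$$\sum_tk_t^2\le T(u+C/d),\qquad\sum_t(k_t-k_{t-1})^2\le\frac1T\int(k')^2\le\frac{Cd}T .$$

Given the $z_t$, the vector $\tilde G$ is centered normal with covariance $(\sum k_t^2z_t^2)I_d$. Thus $|\tilde G|^2$ is distributed as the product of $\sum k_t^2z_t^2$ and a $\chi^2_d$ variable, and so is $|G|^2$. Apply Bernstein's inequality to both factors. For
$$R'=\big(1+C\sqrt{\log d/d}\big)\sqrt{udT}$$
with $C$ large enough, the event $\mathcal B=\{\max(|G|,|\tilde G|)>R'\}$ has probability at most $4d^{-5}$.

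*Step 3: the linear term.* Let $\bar K_t$ be the average of $K$ over $[(t-1)/T,t/T]$. For $1\le t\le T$, equation (4) gives
$$k_t-k_{t-1}=\frac{u+\lambda^2v-\lambda^2\bar K_t}T .$$
For all other $t$, the vector $S_t$ is centered and independent of $f_T$.

If $\lambda>0$, then $E|f_T|^2\le vd/T$ by hypothesis, and $\sum\bar K_t^2\le Tv$ by Jensen's inequality. The Cauchy–Schwarz inequality gives
$$E\Big\langle f_T,\sum_{t=1}^T\bar K_tS_t\Big\rangle\le vd.$$
If $\lambda=0$, this term is absent and no bound on the loss is needed. In either case, (8) yields
$$E\langle f_T,\tilde G-G\rangle\ge\frac{ud-C}T.\tag{9}$$

*Step 4: moving the difference.* By stationarity, $(f_{T+1},G)$ has the same law as $(f_T,\tilde G)$. Since $\Pi_R$ is a contraction,
$$R'\,E|\Delta\theta|\ \ge\ E\big\langle f_{T+1}-f_T,\Pi_{R'}(G)\big\rangle=E\big\langle f_T,\Pi_{R'}(\tilde G)-\Pi_{R'}(G)\big\rangle .$$
The map $x\mapsto x-\Pi_{R'}(x)$ is also a contraction, and it vanishes on the ball. Therefore the last expectation differs from the left side of (9) by at most
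$$R\,E\big[|\tilde G-G|\,1_{\mathcal B}\big]\le d\sqrt{\frac dT}\cdot\sqrt{\frac{Cd^2}T}\cdot2d^{-5/2}\le\frac CT .$$
Thus $R'E|\Delta\theta|\ge(ud-C)/T$, which proves (7). ∎

### A.3. Proof of Proposition 1

In the remaining proofs, put $\xi_t=(1,y_t,x_t)$ and $X_t=(1,x_t)$. Set $a_0=a_{T+1}=0$ and $\delta_t=a_{t-1}-a_t$ for $1\le t\le T+1$. Then $a_t\le C/T$, $|\delta_t|\le C/T^2$ and $\sum\delta_t=0$. Riemann sums give
$$T\sum a_t^2=v_\lambda+O(1/T),\qquad T^3\sum\delta_t^2=u_\lambda+O(1/T).\tag{10}$$

For normal returns we may take $\tau_t=1$. Bernstein's inequality on a $1/4$-net of the sphere shows that, for any numbers $c_t$ and $T\ge N$,
$$\Big(E\Big\|\sum_{t=1}^{T+1}c_t(\xi_t\xi_t^\top-I)\Big\|^8\Big)^{1/8}\le C\max_t|c_t|\,\sqrt{NT}.$$
The same bound holds for the blocks $\sum c_t(X_tX_t^\top-I)$ and $\sum c_tX_tz_t$.

Let $A=\sum a_tX_tX_t^\top$ and $\tilde A=\sum a_{t-1}X_tX_t^\top$. We claim that their inverses are bounded in $L^8$. The $n\asymp T$ dates in the middle half of the window have weights at least $c/T$. Factoring the Gram matrix of these dates gives
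$$\|A^{-1}\|\le C(1+|\bar g|)^2\max(1,n\|\mathcal W^{-1}\|).$$
Here $\bar g$ is the mean of their $g_t$, and $\mathcal W$ is a standard Wishart matrix with $n-1$ degrees of freedom. With $j=n-1-d\ge4$, one has
$$P\big(\|\mathcal W^{-1}\|^{1/2}\ge3x\sqrt n/j\big)\le x^{-j}\qquad(x\ge1)$$
by Halko et al. (2011, Proposition 10.4). This proves the claim for $T\ge C_\lambda N$, and the argument for $\tilde A$ is the same.

The portfolio is given by the slope in the weighted regression of $z_t$ on $X_t$. The coefficient vectors satisfy
$$\vartheta_T=A^{-1}\sum a_tX_tz_t,\qquad \vartheta_{T+1}-\vartheta_T=\tilde A^{-1}\Big[\sum\delta_tX_tz_t-\sum\delta_t(X_tX_t^\top-I)\vartheta_T\Big].$$
Write $A^{-1}=I+A^{-1}(I-A)$, and likewise for $\tilde A$. Hölder's inequality gives
$$\Big\|\theta_T-\sum a_tS_t\Big\|_{L^2}\le\frac{CN}T,\qquad\Big\|\Delta\theta-\sum\delta_tS_t\Big\|_{L^2}\le\frac{CN}{T^2}.$$
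The bound on $\mathcal L$ follows from (10).

Given the $g_t$, the variable $\Delta\theta^{(1)}$ is centered normal. Hence (3) and spherical symmetry give
$$\mathrm{TO}\le\sqrt{2/\pi}\,\big(E|\Delta\theta|^2/d\big)^{1/2},$$
and (10) gives the bound on turnover. ∎

### A.4. A lemma on nearly degenerate windows

**Lemma 1.** *Fix $N$ and $\beta>0$, and assume (1). There are $c,\epsilon_0>0$ such that the following holds for all large $T$ and all $\epsilon\le\epsilon_0$. With probability at least $1-\epsilon^{cT}$, no unit vector $\nu$ satisfies $|\nu^\top\xi_t|\le\epsilon|\xi_t|$ on $\beta T$ or more of the dates $1,\dots,T$.*

*Proof.* Fix a unit vector $\nu=(\nu_0,\nu_1)$, with $\nu_0$ scalar. Given $\tau_t$, the variable $\nu^\top\xi_t$ is normal with mean $\nu_0$ and standard deviation $\tau_t|\nu_1|$. If $|\nu_1|\ge1/2$, its density is at most $C/\tau_t$. Otherwise $|\nu_0|\ge1/2$, and its density on $[-1/4,1/4]$ is at most $C$.

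By (1), both $P(|\nu^\top\xi_t|\le\sqrt\epsilon)$ and $P(|\xi_t|>1/\sqrt\epsilon)$ are therefore at most $C\epsilon^{\alpha/2}$. The same bound follows for $P(|\nu^\top\xi_t|\le2\epsilon|\xi_t|)$, with a larger $C$. A union bound over an $\epsilon$-net and over sets of dates bounds the failure probability by
$$(3/\epsilon)^{N+1}\,2^T(C\epsilon^{\alpha/2})^{\beta T}.$$
This is at most $\epsilon^{cT}$ for small $\epsilon$ and large $T$. ∎

### A.5. Proof of Proposition 2

By equivariance we may use $\xi_t$ in place of $\tilde r_t$. Then $\theta=-\Omega_{xy}/\Omega_{yy}$.

We use the following known fact (Dümbgen et al. 2015, §4.2). Suppose that a law on $\mathbb R^n\setminus\{0\}$ gives mass less than $\dim(L)/n$ to every nonzero proper subspace $L$. Then $E\log(\xi^\top\Omega\xi/|\xi|^2)$ has a unique minimizer over positive definite $\Omega$ with $\det\Omega=1$.

The condition holds for the population law. It holds almost surely for the weighted sample once $\max a_t<1/(N+1)$.

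*Step 1: tails.* Let $\ell$ be the largest eigenvalue of the solution, with unit eigenvector $\nu$. The smallest eigenvalue is at least $\ell^{-N}$, so $|\theta_T|\le\ell^{N+1}$.

Let $\eta$ be the total weight of the dates with $|\nu^\top\xi_t|\le\ell^{-1/4}|\xi_t|$. Comparison with $\Omega=I$ gives
$$0\ge\tfrac12(1-\eta)\log\ell-\eta N\log\ell .$$
If $\ell>1$, then $\eta\ge1/(2N+1)$, so these dates form at least a fixed fraction of the window. Lemma 1 gives $P(\ell\ge M)\le M^{-cT}$ for all $M\ge M_0$. In particular, $\theta_T$ has bounded fourth moments for large $T$.

*Step 2: localization.* By uniqueness and symmetry, the population solution $\Omega_0$ is diagonal and is scalar on the $(y,x)$ block. Put
$$U_t=\frac{\Omega_0^{1/2}\xi_t}{|\Omega_0^{1/2}\xi_t|},\qquad\Omega=\Omega_0^{1/2}\exp(A)\,\Omega_0^{1/2},$$
where $A$ is symmetric with trace zero. Up to a constant, the objective is $\sum a_t\log(U_t^\top\exp(A)U_t)$. Each logarithm is smooth in $A$, with derivatives bounded uniformly on compact sets.

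Let $\Psi_t(A)$ be the gradient of the $t$th logarithm. The first-order condition $E\Psi_t(0)=0$ says that $EUU^\top=I/(N+1)$. The population Hessian $H$ at zero is the quadratic form
$$E\big[U^\top A^2U-(U^\top AU)^2\big].$$
It is positive definite, because $U$ is almost surely not an eigenvector of a given nonzero traceless $A$.

Combine Step 1 with Hoeffding's inequality on finite nets. Outside an event of probability at most $C\exp(-cT)$, the solutions $A_T$ and $A_{T+1}$ lie in a small fixed ball around zero on which both sample Hessians are at least $cI$. By Step 1, the exceptional event contributes nothing to either limit. We work outside it.

*Step 3: linearization.* Strong convexity gives $|A_T|\le C|\sum a_t\Psi_t(0)|$. Thus $\sqrt TA_T$ is bounded in every $L^q$, and
$$A_T=-H^{-1}\sum a_t\Psi_t(0)+o_P(T^{-1/2}).$$
Subtracting the first-order conditions for the two windows gives
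$$A_{T+1}-A_T=-\bar H^{-1}\sum\delta_t\Psi_t(A_T),$$
where $\bar H\to H$ in probability and $\|\bar H^{-1}\|\le C$.

Because $\sum\delta_t=0$, the matrix $\sum\delta_t\nabla\Psi_t(0)$ is centered and is $O(T^{-3/2})$ in every $L^q$. Taylor's theorem now shows that
$$\sum\delta_t\Psi_t(A_T)=\sum\delta_t\Psi_t(0)+O(T^{-2})\quad\text{in }L^q .$$
Finally, $\theta$ is a smooth function of $A$, with $\theta=-A_{xy}+O(|A|^2)$. The central limit theorem, (10) and uniform integrability give both stated limits. The constant $V$ is the variance of the $(y,x^{(1)})$ entry of $H^{-1}\Psi_t(0)$.

*Step 4: the variance.* Invariance under sign changes of the coordinates of $(y,x)$ shows that $H$ does not couple this entry with any other. Let $q=E[U_y^2U_{x^{(1)}}^2]$. In the direction of this entry, the gradient is $2U_yU_{x^{(1)}}$ and the Hessian is $2/(N+1)-4q$. Hence
$$V=\frac q{(1/(N+1)-2q)^2}.$$
The $(y,x)$ block of $U$ is spherically symmetric. Its squared length is at most one and has mean $N/(N+1)$. Therefore
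$$q\le\frac{N/(N+1)}{N(N+2)},$$
and substitution gives $V\le(N+1)(N+2)/N^2$. ∎

### A.6. Proof of Theorem 3

Rescale $\rho$ so that $\sigma=1$, and shift $m$ by $w^\top\mu$. The residual is then $y_t-X_t^\top\vartheta$, with $\vartheta=(m,\theta)$. Any measurable choice of solution may be used. We write $\tau$ and $z$ for a generic date.

*Step 1: consistency.* Given $\tau$, the residual is normal with mean $-m$ and variance $\tau^2(1+|\theta|^2)$. Its expected loss at scale $s$ is strictly increasing in $|m|$. At $m=0$, it is strictly increasing in $|\theta|$ and strictly decreasing in $s$. Thus $\vartheta=0$ is a well-separated minimizer at each scale.

For the M-portfolio, convexity gives $\vartheta_T\to0$ in probability.

For the S-portfolio, the losses are bounded and their sublevel sets are slabs, which form a Vapnik–Chervonenkis class. The law of large numbers is therefore uniform in $(\vartheta,s)$. Hence $\vartheta_T\to0$ and $s_T\to s_0$, where $E\rho(y_t/s_0)=\rho_0$. Rescale $\rho$ again so that $s_0=1$. Note that $\vartheta_T$ minimizes the sample loss at scale $s_T$, since otherwise the scale could be lowered.

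*Step 2: linearization.* Both estimators solve equations $\sum_t\Psi_t(\zeta)=0$. For the M-portfolio, $\zeta=\vartheta$ and $\Psi_t=\psi(y_t-X_t^\top\vartheta)X_t$. For the S-portfolio, $\zeta=(\vartheta,s)$, the residual is divided by $s$, and the scale constraint is appended.

Near the limit $\zeta_0$, the function $\Psi_t$ is Lipschitz with the integrable constant $C|\xi_t|^2$. Almost surely, it is continuously differentiable in some neighborhood of $\zeta_0$. Dominated convergence and the law of large numbers give
$$\Psi_1(\zeta_T)-\Psi_{T+1}(\zeta_{T+1})=\sum_{t=2}^T\big[\Psi_t(\zeta_{T+1})-\Psi_t(\zeta_T)\big]=T(H+o_P(1))(\zeta_{T+1}-\zeta_T),$$
where $H=E\nabla\Psi_t(\zeta_0)$.

By symmetry, $H$ is diagonal. Its entries for $m$, $\theta$ and $s$ are $-E\psi'(\tau z)$, $-E[\tau^2\psi'(\tau z)]$ and $-E[\tau z\psi(\tau z)]$. They are nonzero, because Gaussian integration by parts gives
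$$E[\tau\psi'(\tau z)\mid\tau]=E[z\psi(\tau z)\mid\tau]>0.$$
Put $\omega_t=\tau_t\psi(\tau_tz_t)/z_t$. Then
$$T\Delta\theta=\phi_{T+1}-\phi_1+o_P(1),\qquad\phi_t=\frac{\omega_tz_tg_t}{E[\omega z^2]}.$$
By (2) and Fatou's lemma, $\liminf T\cdot\mathrm{TO}\ge\Theta$, where
$$\Theta=E\big|\phi_1^{(1)}-\phi_2^{(1)}\big|=\sqrt{\frac2\pi}\;\frac{E\sqrt{\omega_1^2z_1^2+\omega_2^2z_2^2}}{E[\omega z^2]}.\tag{11}$$

*Step 3: equality for strongly convex losses.* Suppose that $0<\epsilon\le\psi'\le1$. Let $\tilde\vartheta$ be the fit on dates $2,\dots,T$, and let $\ell$ be the smallest eigenvalue of $\sum_{t=2}^TX_tX_t^\top$. Strong convexity gives
$$|\tilde\vartheta|\le\frac1\epsilon\Big(\frac1\ell\sum_{t=2}^Ty_t^2\Big)^{1/2},\qquad T|\vartheta_T-\tilde\vartheta|\le|\xi_1|^2\,\frac{T(1+|\tilde\vartheta|)}{\epsilon\ell}.$$
By Lemma 1, $T/\ell$ is bounded in each $L^q$ for large $T$. The factor multiplying $|\xi_1|^2$ is therefore bounded in $L^{3/2}$. It is also independent of the integrable variable $|\xi_1|^2$.

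The same argument applies to $\vartheta_{T+1}$. Hence $T\Delta\theta$ is uniformly integrable, and $T\cdot\mathrm{TO}\to\Theta$.

*Step 4: the two bounds.* The Cauchy–Schwarz inequality gives
$$\sqrt{\omega_1^2z_1^2+\omega_2^2z_2^2}\ \ge\ \frac{\omega_1z_1^2+\omega_2z_2^2}{\sqrt{z_1^2+z_2^2}}.$$
The right side has expectation $2E[\omega z^2\eta(|z|)]$, where $\eta(a)=E(a^2+z_2^2)^{-1/2}$.

For a downweighting loss, both $E[\omega\mid z]$ and $\eta(|z|)$ are nonincreasing in $|z|$. Chebyshev's association inequality, under the probability density $z^2\varphi(z)$, yields
$$2E[\omega z^2\eta(|z|)]\ \ge\ E[\omega z^2]\cdot2E[z^2\eta(|z|)]=E[\omega z^2]\;E\sqrt{z_1^2+z_2^2}.$$
The last expectation is $\sqrt{\pi/2}$, so $\Theta\ge1$.

For the traditional portfolio, $\omega=\tau^2$ and $E|\phi_t^{(1)}|=2/\pi$. Thus $\Theta\le4/\pi$, and $\Theta=1$ when $\tau$ is constant. This proves parts 1 and 2.

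*Step 5: sharpness.* Let $\tau=1$ with probability $1-h$ and $\tau=h^{-3/4}$ with probability $h$, and let $h\to0$.

For the traditional portfolio, $E\tau^2\to\infty$, so $\phi_t^{(1)}\to0$ in probability while its absolute mean stays at $2/\pi$. By independence, $E\min(|\phi_1^{(1)}|,|\phi_2^{(1)}|)\to0$. Since $|a-b|\ge|a|+|b|-2\min(|a|,|b|)$, it follows that $\Theta\to4/\pi$.

For the M-portfolio, take $\psi(y)=(1-h)[y]_c+hy$ with $c=h^{-1/8}$. This defines a regular downweighting loss to which Step 3 applies. Because $c\to\infty$, $h\cdot h^{-3/4}c\to0$ and $h^2\cdot h^{-3/2}\to0$,
$$E\big[(1+|z|)\,|\tau\psi(\tau z)-z|\big]\to0 .$$
Formula (11) then gives $\Theta\to1$. The ratio of the two limits tends to $\pi/4$. ∎
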